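# Doubly Logarithmic Newton Methods for Ill-conditioned Generalized Self-concordant Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized self-concordant losses, such as the logistic and softmax losses, can be minimized with a number of Hessian evaluations that is logarithmic in the condition number $\kappa$. We ask whether this logarithm is needed, and show that in dimension $d$ the true cost is $(1+o(1))\,d\log_2\log\kappa$ as $\kappa\to\infty$. More generally, if $B$ bounds the normalized distance to the solution, the deterministic oracle complexity is $\Theta(d\log(B\log\kappa))$ once $B\log\kappa$ exceeds a fixed polynomial in $d$. The upper bound comes from a regularized Newton method whose center is moved by cutting planes. It converges doubly exponentially, uniformly over the class and without strong convexity. In a Hilbert space, the effective dimension at the optimum replaces $d$, at an additive cost polynomial in $B$, and such a cost is unavoidable.

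## 1 Introduction

Many estimators in machine learning are defined by a problem of the form
$$\min_{x\in\mathcal H} f_\lambda(x)=f(x)+\frac\lambda2\|x\|^2,$$
where $\mathcal H$ is a Euclidean or Hilbert space and $f$ is an average of convex losses. When $\lambda$ is small, first-order methods are slow. Marteau-Ferey, Bach and Rudi [12] showed that Newton methods do much better if $f$ is *generalized self-concordant* with some constant $R$. Let $x_\lambda^\star$ be the solution, and suppose that
$$R\|x^\star_\lambda\|\le B,\qquad R\|\nabla f(0)\|/\lambda\le\kappa .$$
Their scheme lowers the regularization parameter geometrically. It reaches the region of quadratic convergence after at most $(3+11B)\log(7\kappa)$ stages.

The factor $\log\kappa$ arises because the scheme visits every scale of regularization. A Hessian on $\mathbb R^d$ has only $d$ eigenvalues, so in a very ill-conditioned problem most of these scales contain none. *Does one have to pay for the empty scales?*

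There are reasons to think so. The Hessian can change by a factor $e^B$ between the origin and the solution, so its eigenvalues can follow the regularization parameter downwards. Moreover, each long move in a flat direction disturbs the accuracy already reached in the curved ones. We show that an empty range of scales can nevertheless be crossed by repeated squaring, and that only the spectrum at the solution matters.

**Contributions.**

- (a) We give a scheme that finds a point with gradient norm at most $\varepsilon$ using $d\log_2(1+T/d)+O(d\log 2B)$ Hessian evaluations, where $T$ is the binary logarithm of the initial gradient norm divided by $\varepsilon$ (Theorem 1). No regularization is needed.
- (b) We prove matching lower bounds for deterministic algorithms, including the leading constant as $\kappa\to\infty$ (Theorem 2 and Corollary 2).
- (c) In the non-parametric setting we replace $d$ by twice the effective dimension at the solution, with an additive term $O(B^4)$. A term polynomial in $B$ is then necessary (Theorem 3).

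All results count evaluations of exact derivatives, in exact real arithmetic. For a finite sum, one evaluation is one pass over the data. The numerical constants are not optimized.

### 1.1 Comparison to related work

**Dimension-free Newton methods.** The class was introduced by Bach [3], and is also called quasi-self-concordant. Global linear rates were proved for trust-region methods [11], for the scheme of [12], and for gradient regularization [7]. Acceleration improves the factor $B$ to $B^{2/3}$ [6, 7], with $O(B^{2/3}\log(1/\varepsilon))$ Hessian evaluations in [5]. Repeated exact minimization over balls terminates finitely [14], but uses a stronger oracle. Dimension-free bounds can be better than ours when $d$ is large.

**Dimension-dependent methods.** Cutting planes minimize a convex function with $O(d\log(1/\varepsilon))$ calls [13]. For linear models, an $\ell_\infty$ diameter can replace $B$, at the price of a factor $n^{1/3}$ for $n$ observations [1], or $d^{1/3}$ [8]. Interior-point methods for log-sum-exp objectives are analyzed in [4]. All these bounds on derivative evaluations or Newton steps are at least linear in $\log(1/\varepsilon)$. Ours is logarithmic in both $\log(1/\varepsilon)$ and $B$.

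**Lower bounds.** For strongly convex functions with Lipschitz Hessian, a single term $\log\log(1/\varepsilon)$ is known to be necessary [2]. Our first lower bound makes an algorithm pay such a term $d$ times in succession. Our second adapts the resisting oracles of [13], with local smoothing in the spirit of [10].

**Related techniques.** Solodov and Svaiter [15] obtain a separating hyperplane from an inexact proximal step, and we use this idea in step 4 of our scheme. Charging the cost to finitely many changes of scale is analogous to the analysis of Vavasis and Ye [16] for linear programming.

## 2 Background: generalized self-concordance and localization

For a convex function $F$, write $\mathbf H(x)=\nabla^2F(x)$ and $\|v\|_x^2=\langle v,\mathbf H(x)v\rangle$. Logarithms without a base are natural.

**Definition 1 (GSC function).** A convex $C^3$ function $F:\mathcal H\to\mathbb R$ is *$R$-generalized self-concordant* if
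$$|\nabla^3F(x)[h,k,k]|\le R\,\|h\|\,\|k\|_x^2\qquad\text{for all }x,h,k\in\mathcal H .$$

This is the definition of [12] with the set $\mathcal G$ taken to be a ball. It covers logistic regression, softmax regression and conditional random fields with bounded features. If $f$ is $R$-GSC, so is $f_\lambda$. An *oracle call* at $x$ returns the value, the gradient and the Hessian at $x$.

**The Dikin ellipsoid.** For $F=f_\lambda$, Newton's method converges quadratically from every point of
$$\mathsf D_\lambda=\big\{x:\ \|\mathbf H(x)^{-1/2}\nabla F(x)\|\le\sqrt\lambda/(7R)\big\}$$
[12, Lemma 2]. The global problem is therefore to enter $\mathsf D_\lambda$. It suffices to achieve $\|\nabla F(x)\|\le\lambda/(7R)$.

Replacing $f(x)$ by $f(x/R)$ and $\lambda$ by $\lambda/R^2$ preserves $B$, $\kappa$ and membership in $\mathsf D_\lambda$. We therefore take $R=1$ unless stated otherwise.

**Lemma 1.** *Let $F$ be 1-GSC and $x,y,v\in\mathcal H$. Put $h=y-x$ and $\ell=\langle\nabla F(y)-\nabla F(x),h\rangle^{1/2}$.*

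*(a) We have $e^{-\|h\|}\mathbf H(x)\preceq\mathbf H(y)\preceq e^{\|h\|}\mathbf H(x)$ and $\ell^2\ge\|h\|_x^2/(1+\|h\|)$.*

*(b) We have*
$$\|\nabla F(y)-\nabla F(x)-\mathbf H(x)h\|\le F(y)-F(x)-\langle\nabla F(x),h\rangle .$$
*If $\|h\|\le1$, the right-hand side is at most $\|h\|_x^2$.*

*(c) We have*
$$\|v\|_y\le\|v\|_x+\tfrac12\ell\|v\|,\qquad \|(\mathbf H(y)-\mathbf H(x))v\|\le\ell\|v\|_x+\tfrac12\ell^2\|v\| .$$

The proof is in Appendix A. Part (a) is standard [3, 12], and (b) is implicit in the proof of [7, Lemma 2.7]. The displayed inequalities in (b) and (c) contain no exponential factor, so they remain useful when $x$ and $y$ are far apart.

**Localizers.** Let $F$ have a minimizer $x^\star$ with $\|x^\star\|\le B$, where $B\ge1$. Set
$$\delta=\frac1{1024B},\qquad \rho=\frac{\delta}{18}.$$
A *cut at $z$* is a vector $u\ne0$ such that $\langle u,z-x^\star\rangle\ge\rho\|u\|$. Equivalently, the half-space $\{x:\langle u,x-z\rangle\le0\}$ contains the ball of radius $\rho$ around $x^\star$.

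A *localizer* proposes a point $z$ with $\|z\|\le B+\rho$, and changes it only when it receives a cut at $z$. We write $J$ for a bound on the number of cuts that it can receive. Three classical choices are the following.

- *Center of gravity*, in $\mathbb R^d$. Propose the centroid of the part of the ball of radius $B+\rho$ that lies in all past half-spaces. Each cut leaves at most a fraction $1-1/e$ of the volume [9], so $J\le2.2\,d\log(1+B/\rho)$.
- *Ellipsoid method* [13], in $\mathbb R^d$. Here $J=O(d^2\log 2B)$, with $O(d^2)$ operations per cut. A center with $\|z\|>B+\rho$ is discarded using the cut $u=z$.
- *Relaxation method*, in any Hilbert space. Start at $0$. On a cut, move to the projection of $z-\rho u/\|u\|$ onto the ball of radius $B$. This lowers $\|z-x^\star\|^2$ by at least $\rho^2$, so $J\le B^2/\rho^2$.

The radius $\rho$ depends neither on the target accuracy nor on the condition number.

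## 3 A re-centered Newton scheme for GSC functions

The localizer finds $x^\star$ only to the coarse resolution $\rho$. All finer accuracy comes from regularized Newton steps taken near its proposal $z$. We first describe the information that is kept when $z$ jumps, then the scheme and its analysis.

**Preliminary notion: valid models.** Let $\mathcal B$ be the ball of radius $3B/2$ around the origin, and let $F^\star=F(x^\star)$. An affine map $G:\mathcal H\to\mathcal H$ and a *tolerance* $w>0$ form a *valid model* if
$$\|\nabla F(x)-G(x)\|\le F(x)-F^\star+\tfrac12\|G(x)\|+\tfrac12w\qquad\text{for all }x\in\mathcal B. \tag{1}$$
Taking $x=x^\star$ gives $\|G(x^\star)\|\le w$. Conversely, wherever $G$ is of order $w$, either the gradient is of order $w$ too, or the optimality gap is at least half the gradient norm. In the second case the gradient provides a cut. This holds throughout $\mathcal B$, so a single model gives a warm start after any jump.

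> **Re-centered Newton scheme**
>
> *Input:* $B\ge1$, a target $0<\varepsilon<\|\nabla F(0)\|$, and a localizer.
>
> Start with $G(x)=\nabla F(0)+\mathbf H(0)x$ and $w=3B\|\nabla F(0)\|$. Repeat the following round, where $z$ is the current proposal. Sending a cut ends the round.
>
> 1. Let $c$ minimize $\|G(x)\|^2+(w/\rho)^2\|x-z\|^2$ over $x$. If the minimum exceeds $4w^2$, send the cut $z-c$.
> 2. Call the oracle at $c$, and set $g=\nabla F(c)$, $H=\mathbf H(c)$. If $\|g\|>7w$, send the cut $g$.
> 3. Take the smallest $\mu\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ for which $s=(H+\mu I)^{-1}g$ satisfies $\|s\|\le\delta$. Set $y=c-s$ and $E=\langle s,Hs\rangle$. If $\mu\|s\|+E\le\varepsilon$, **return** $y$.
> 4. If $\mu\|s\|>2E$, call the oracle at $y$ and send the cut $\nabla F(y)$.
> 5. Otherwise *update* the model: $G(x)\leftarrow g+H(x-c)$ and $w\leftarrow16BE$.

**Lemma 2 (loop invariants).** *The model is always valid, with $w\ge3B\varepsilon$, and every vector sent to the localizer is a cut. The points $c$ and $y$ of steps 2–5 lie in $\mathcal B$. A returned point satisfies $\|\nabla F(y)\|\le\varepsilon$.*

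At most $J$ rounds can therefore end with a cut. To count the updates, we compare the tolerance with the spectrum of the fixed operator $\mathbf H^\star=\mathbf H(x^\star)$, which the algorithm does not know.

**Lemma 3 (squaring in spectral gaps).** *Let $\theta=8w/\delta$, and let $\theta'$ be its value after an update. Suppose that $0<a\le b\le\infty$ and that $\mathbf H^\star$ has no spectrum in the open interval $(a,b)$. Then*
$$\theta'\le\frac14\Big(a+\frac{\theta^2}{b}\Big).$$

Thus the ratio $\theta/b$ is at least squared at each update until $\theta$ leaves the gap, however many cuts occur in between. Summing over the gaps gives the next bound. It is proved in Appendix B, together with the two lemmas.

**Proposition 1.** *Let $T=\log_2(\|\nabla F(0)\|/\varepsilon)$. Suppose that the spectrum of $\mathbf H^\star$ has at most $p$ points in $[14\varepsilon,\infty)$, where $p\ge1$ is an integer. Then the scheme stops after at most*
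$$p\log_2(1+T/p)+p+2J+2$$
*oracle calls.*

Taking $p=d$ and $J\le2.2\,d\log(18433B^2)$ gives our main upper bound.

**Theorem 1.** *Let $F$ be 1-GSC on $\mathbb R^d$, with a minimizer of norm at most $B$, where $B\ge1$. With the center-of-gravity localizer, the scheme returns $\hat x$ such that $\|\nabla F(\hat x)\|\le\varepsilon$ and $F(\hat x)-F^\star\le3B\varepsilon$, after at most*
$$d\log_2\Big(1+\frac Td\Big)+9d\log B+47d,\qquad T=\log_2\frac{\|\nabla F(0)\|}{\varepsilon},$$
*oracle calls. For $F=f_\lambda$ and $\varepsilon=\lambda/7$, we have $\hat x\in\mathsf D_\lambda$ and $T\le\log_2(7\kappa)$.*

**Remark 1 (arithmetic cost).** Step 1 is one linear system. In step 3, $\|s\|$ decreases with $\mu$, and every $\mu\ge21B\|\nabla F(0)\|/\delta$ is acceptable because $w$ never increases. Bisection on the exponent of $\mu$ thus needs $O(\log(2+T+\log B))$ linear systems. Centroids are costly to compute, but the ellipsoid localizer needs only linear algebra and gives $d\log_2(1+T/d)+O(d^2\log2B)$ calls.

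**Remark 2 (unknown $B$).** The stopping test in step 3 is correct whatever the value of $B$. One can start from the guess $2+T/d$, and restart with its square whenever a run produces a zero cut or exceeds its bound on cuts or calls. The total is $O(d\log(2+B+T/d))$ calls.

**Locating an unregularized minimizer.** The curvature at $x^\star$ can be $e^B$ times smaller than at the origin. Under a double logarithm, this loss costs only $O(d\log 2B)$ calls.

**Corollary 1.** *In Theorem 1, suppose that $\mathbf H(0)\succeq\sigma I$ with $\sigma>0$, and let $0<\eta\le1$. A point within distance $\eta$ of $x^\star$ can be found with*
$$O\Big(d\log\Big(2B+\log\Big(2+\frac{\|\nabla F(0)\|}{\sigma\eta}\Big)\Big)\Big)$$
*oracle calls.*

*Proof.* Take $\varepsilon=e^{-B}\sigma\eta/2$, and return the origin if its gradient is already that small. By Lemma 1(a), $\mathbf H^\star\succeq e^{-B}\sigma I$, and $t=\|\hat x-x^\star\|$ satisfies $e^{-B}\sigma\,t/(1+t)\le\varepsilon$. Hence $t\le\eta$. ∎

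**Example 1.** Let $\varphi(t)=\log(1+e^{-t})$ and $M\ge3$. Consider the logistic objective
$$2\varphi(x_1)+\varphi(-x_1)+\varphi(Mx_1+x_2)+\varphi((M+4)x_1-x_2).$$
Its minimizer satisfies $x_1^\star\in[\log2,1]$ and $x_2^\star=2x_1^\star$. The point $(x_1^\star,0)$ is at distance more than $1$ from it, with optimality gap at most $2^{1-M}$. A fixed linear rate in function value therefore locates the minimizer only after order $M$ iterations. Here $R$ and $B$ are $O(M)$ and $\mathbf H(0)\succeq I/4$, so Corollary 1 needs $O(\log M)$ calls.

## 4 Optimality of the scheme

Let $N(d,B,\kappa)$ be the smallest number of calls with which a deterministic algorithm can output a point of $\mathsf D_\lambda$, for every $\lambda>0$ and every 1-GSC function $f$ on $\mathbb R^d$ such that $\|x_\lambda^\star\|\le B$ and $\|\nabla f(0)\|\le\kappa\lambda$. The algorithm is given $d$, $B$, $\kappa$ and $\lambda$. Since $\|x_\lambda^\star\|\le\|\nabla f(0)\|/\lambda$, one may always assume $B\le\kappa$.

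**Theorem 2.** *There is an absolute constant $C$ such that, for all integers $d,m\ge1$:*

*(i) If $B\ge1$ and $\log\kappa\ge C\,d\,2^m\log(2dm)$, then $N(d,B,\kappa)\ge dm$.*

*(ii) If $\min(B,\kappa)\ge C\,d^7\,2^{16m}$, then $N(d,B,\kappa)\ge dm$.*

*Both bounds hold for $C^\infty$ functions, even if the oracle returns derivatives of all orders.*

The proof is in Appendix C. In (i), the coordinates have widely separated curvatures. Each coordinate of the solution must be found to doubly exponential accuracy before anything is learned about the next.

**Corollary 2.** *For fixed $d\ge1$ and $B\ge1$,*
$$N(d,B,\kappa)=(1+o(1))\;d\log_2\log\kappa\qquad\text{as }\kappa\to\infty .$$
*Moreover, there is an absolute constant $C'$ such that, if $1\le B\le\kappa$ and $B\log\kappa\ge(2d)^{C'}$, then*
$$N(d,B,\kappa)=\Theta\big(d\log(B\log\kappa)\big),$$
*with absolute implied constants.*

*Proof.* The upper bounds follow from Theorem 1. For the first lower bound, apply (i) with $m=\lfloor(1-\zeta)\log_2\log\kappa\rfloor$, where $\zeta\in(0,1)$ is arbitrary and $\kappa$ is large.

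For the second, let $L=\max(B,\log\kappa)\ge(B\log\kappa)^{1/2}$ and $m=\lfloor\frac1{32}\log_2L\rfloor$. If $C'$ is large enough, then $m\ge1$, part (i) applies when $L=\log\kappa$, and part (ii) applies when $L=B$. ∎

In this range, the optimal number of calls is of the order of $d$ times the *logarithm* of the bound in [12].

## 5 Application to the non-parametric setting

In kernel methods, $\mathcal H$ is infinite-dimensional. The size of the problem is then measured by the effective dimension
$$\mathsf{df}_\lambda=\operatorname{Tr}\big(\nabla^2f(x_\lambda^\star)\,(\nabla^2f(x_\lambda^\star)+\lambda I)^{-1}\big).$$
We use this quantity only at the solution, and assume nothing about the effective dimension at other points.

**Theorem 3.** *Let $1\le B\le\kappa$, and let $k\ge1$ be an integer. Consider the problems of Section 4 on arbitrary Hilbert spaces, with $\mathsf{df}_\lambda\le k$.*

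*(i) With the relaxation localizer, and without knowing $k$, the scheme enters $\mathsf D_\lambda$ after at most*
$$2k\log_2\Big(1+\frac{\log_2(7\kappa)}{2k}\Big)+2k+O(B^4)$$
*oracle calls.*

*(ii) Every deterministic algorithm needs, in the worst case, at least $(1-o(1))\,k\log_2\log\kappa$ calls as $\kappa\to\infty$ with $k$ fixed. It also needs $\Omega(B^{1/7})$ calls as $B\to\infty$, even for $k=1$.*

*Proof.* Each eigenvalue of $\nabla^2f(x_\lambda^\star)$ that is at least $\lambda$ contributes at least $1/2$ to $\mathsf{df}_\lambda$. So $\nabla^2f_\lambda(x_\lambda^\star)$ has at most $2k$ spectral points in $[2\lambda,\infty)$. Part (i) follows from Proposition 1 with $\varepsilon=\lambda/7$, $p=2k$ and $J\le B^2/\rho^2$.

The first claim of (ii) is Corollary 2 with $d=k$. For the second, apply Theorem 2(ii) with $m=1$ and $d$ of order $B^{1/7}$. The functions constructed for it in Appendix C.2 have $\mathsf{df}_\lambda<1$. ∎

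The dependence on the condition number is thus determined up to a factor $2$. We leave open the best exponent of $B$ in Theorem 3, and the extension of the lower bounds to randomized algorithms.

## Organization of the Appendix

- **A. Inequalities for GSC functions.** Proof of Lemma 1, and a consequence for the Dikin ellipsoid.
- **B. Analysis of the re-centered scheme.** Proofs of Lemmas 2 and 3 and of Proposition 1.
- **C. Lower bounds.** The two constructions proving Theorem 2.

## A Inequalities for GSC functions

**Proof of Lemma 1.** For fixed $k$, the symmetric bilinear form $\nabla^3F(x)[k,\cdot,\cdot]$ lies between $-\|k\|\mathbf H(x)$ and $\|k\|\mathbf H(x)$. Therefore
$$|\nabla^3F(x)[k,u,v]|\le\|k\|\,\|u\|_x\|v\|_x. \tag{2}$$
By symmetry, any of the three arguments may carry the norm of $\mathcal H$. Write $x_t=x+th$, so that $\ell^2=\int_0^1\|h\|_{x_t}^2\,dt$.

(a) We have $\big|\frac d{dt}\|v\|_{x_t}^2\big|\le\|h\|\,\|v\|_{x_t}^2$, and Grönwall's inequality gives the first claim. Consequently
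$$\ell^2\ge\|h\|_x^2\int_0^1e^{-t\|h\|}dt\ge\frac{\|h\|_x^2}{1+\|h\|}.$$

(b) For a unit vector $k$, Taylor's formula gives
$$\langle\nabla F(y)-\nabla F(x)-\mathbf H(x)h,k\rangle=\int_0^1(1-t)\nabla^3F(x_t)[k,h,h]\,dt\le\int_0^1(1-t)\|h\|_{x_t}^2dt .$$
The last integral equals $F(y)-F(x)-\langle\nabla F(x),h\rangle$. If $\|h\|\le1$, it is at most $(e-2)\|h\|_x^2$ by (a).

(c) Apply (2) with the norm of $\mathcal H$ on one copy of $v$:
$$\frac d{dt}\|v\|_{x_t}^2=\nabla^3F(x_t)[v,h,v]\le\|v\|\,\|h\|_{x_t}\|v\|_{x_t}.$$
For every $\zeta>0$, the derivative of $(\|v\|_{x_t}^2+\zeta)^{1/2}$ is thus at most $\frac12\|v\|\|h\|_{x_t}$. By Cauchy–Schwarz, $\int_0^1\|h\|_{x_t}dt\le\ell$. Letting $\zeta\to0$ gives $\|v\|_{x_t}\le\|v\|_x+\frac12\ell\|v\|$ for all $t\in[0,1]$. Finally, for a unit vector $k$, (2) yields
$$\langle(\mathbf H(y)-\mathbf H(x))v,k\rangle\le\int_0^1\|h\|_{x_t}\|v\|_{x_t}dt\le\ell\Big(\|v\|_x+\tfrac12\ell\|v\|\Big).\qquad∎$$

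**Points of the Dikin ellipsoid.** Let $F=f_\lambda$, $x\in\mathsf D_\lambda$ and $h=x-x_\lambda^\star$. Part (a) gives
$$\frac{\|h\|_x^2}{1+\|h\|}\le\langle\nabla F(x),h\rangle\le\frac{\sqrt\lambda}{7}\|h\|_x .$$
Since $\|h\|_x\ge\sqrt\lambda\|h\|$, we obtain
$$\|x-x_\lambda^\star\|\le1/6,\qquad\|x-x_\lambda^\star\|_x\le\sqrt\lambda/6. \tag{3}$$

## B Analysis of the re-centered scheme

### B.1 Proof of Lemma 2

For $x\in\mathcal B$, Lemma 1(b) bounds the error of the initial model by $F(x)-F^\star+\frac32B\|\nabla F(0)\|$. So this model is valid, and its tolerance exceeds $3B\varepsilon$. Now consider a round that starts with a valid model.

**Step 1.** Let $\Phi(z)$ be the minimum computed in this step, viewed as a function of $z$. It is convex, with gradient $2(w/\rho)^2(z-c)$. Since $\|G(x^\star)\|\le w$, we have $\Phi\le2w^2$ on the ball of radius $\rho$ around $x^\star$. If $\Phi(z)>4w^2$, convexity gives $\langle z-c,x-z\rangle<0$ on this ball, so $z-c$ is a cut. Otherwise
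$$\|G(c)\|\le2w,\qquad\|c-z\|\le2\rho. \tag{4}$$
In that case $c$ and $y$ have norm at most $B+3\rho+\delta\le3B/2$. Moreover, any $u\neq0$ with $\langle u,c-x^\star\rangle\ge3\rho\|u\|$ is a cut at $z$.

**Step 2.** By (1), (4) and convexity,
$$\|g\|\le\tfrac72w+F(c)-F^\star\le\tfrac72w+\langle g,c-x^\star\rangle .$$
If $\|g\|>7w$, then $\langle g,c-x^\star\rangle\ge\|g\|/2$, so $g$ is a cut.

**Step 3.** We have $g-Hs=\mu s$ and $\|s\|\le1$, so Lemma 1(b) gives
$$\|\nabla F(y)-\mu s\|\le E. \tag{5}$$
A returned point therefore has gradient norm at most $\varepsilon$.

**Step 4.** Here $\mu\|s\|+E>\varepsilon$ and $E<\mu\|s\|/2$. Hence $\mu\delta>2\varepsilon/3$, which implies $\mu>\varepsilon$. So $\mu/2$ was rejected in step 3, and
$$\|s\|\ge\tfrac12\|(H+\tfrac\mu2I)^{-1}g\|>\delta/2 .$$
Let $u=\nabla F(y)$. By (5), $\langle u,s\rangle\ge\frac12\mu\|s\|^2>0$ and $\|u\|\le\frac32\mu\|s\|$. Since $\langle u,y-x^\star\rangle\ge0$, we get
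$$\langle u,c-x^\star\rangle\ge\langle u,s\rangle\ge\tfrac13\|u\|\|s\|\ge\tfrac\delta6\|u\|=3\rho\|u\| .$$
Thus $u$ is a cut.

**Step 5.** Here $\mu\|s\|\le2E$, so $3E>\varepsilon$ and the new tolerance exceeds $3B\varepsilon$. Let $G'(x)=g+H(x-c)$ and $x\in\mathcal B$. Using $g=Hs+\mu s$ and $\|c-x\|\le3B$,
$$\begin{aligned}\langle g,c-x\rangle&=\langle s,g-G'(x)\rangle+\mu\langle s,c-x\rangle\\&\le E+\mu\|s\|(\delta+3B)+\delta\|G'(x)\|\\&\le8BE+\tfrac12\|G'(x)\| .\end{aligned}$$
By Lemma 1(b), $\|\nabla F(x)-G'(x)\|\le F(x)-F^\star+\langle g,c-x\rangle$. So $(G',16BE)$ is valid. ∎

### B.2 Proof of Lemma 3

At an update, we have
$$\|Hs\|\le\|g\|\le7w,\qquad E\le\delta\|g\|,\qquad\|\nabla F(y)\|\le3E,$$
where the last bound follows from (5). We transfer two estimates to the Hessian at the solution.

**1. Bounding $\|\mathbf H^\star s\|$.** Apply Lemma 1(c) from $c$ to $x^\star$. Here $\ell^2=\langle g,c-x^\star\rangle\le3B\|g\|$, so
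$$\|\mathbf H^\star s\|\le\|Hs\|+\ell\sqrt E+\tfrac12\ell^2\delta\le\Big(1+\sqrt{3B\delta}+\tfrac32B\delta\Big)\|g\|\le8w=\delta\theta .$$

**2. Bounding $E$.** Apply Lemma 1(c) from $x^\star$ to $y$. Now $\ell^2=\langle\nabla F(y),y-x^\star\rangle\le9BE$. Together with Lemma 1(a), this gives
$$e^{-\delta/2}\sqrt E\le\|s\|_y\le\|s\|_{x^\star}+\tfrac32\delta\sqrt{BE}.$$
Since $\delta\sqrt B\le1/1024$, it follows that $E\le2\|s\|_{x^\star}^2$.

**3. Using the gap.** Every point $t$ of the spectrum of $\mathbf H^\star$ satisfies $t\le a$ or $t\ge b$, and hence $t\le a+t^2/b$. Therefore
$$\|s\|_{x^\star}^2\le a\|s\|^2+\|\mathbf H^\star s\|^2/b\le\delta^2(a+\theta^2/b).$$
We conclude that
$$\theta'=\frac{128BE}{\delta}\le256B\delta\Big(a+\frac{\theta^2}b\Big)=\frac14\Big(a+\frac{\theta^2}b\Big).\qquad∎$$

### B.3 Proof of Proposition 1

Let $\theta_0,\theta_1,\dots$ be the successive values of $\theta$. Lemma 3 with $a=b=\theta_k$ gives $\theta_{k+1}\le\theta_k/2$. By Lemma 2, all these values lie in $[\theta_{\min},\theta_0]$, where
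$$\theta_{\min}=24B\varepsilon/\delta\ge14\varepsilon,\qquad\theta_0/\theta_{\min}=2^T .$$
The spectrum of $\mathbf H^\star$ divides this range into at most $p+1$ closed intervals with no spectrum in their interiors.

Let $[a,b]$ be one of them. If it contains both $\theta_k$ and $\theta_{k+1}$, then
$$a\le\theta_{k+1}\le\tfrac12\max(a,\theta_k^2/b),$$
which forces $\theta_{k+1}\le\theta_k^2/(2b)$. So the quantity $\log_2(2b/\theta_k)$ at least doubles. On $[a,b]$ it lies between $1$ and $1+\log_2(b/a)$. The interval therefore contains at most $1+\log_2(1+\log_2(b/a))$ of the values $\theta_k$.

If there are exactly $p+1$ intervals, there is no spectrum above the lower endpoint of the highest one. Lemma 3 with $b=\infty$ then shows that this interval contains only $\theta_0$. In all cases, at most $p$ intervals contain more than one value.

The numbers $\log_2(b/a)$ sum to $T$. By concavity, there are at most $p+1+p\log_2(1+T/p)$ values $\theta_k$, and the number of updates is one less.

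Each round ends with an update, a cut or the output, so the scheme stops. An update costs one call and a cut at most two. The initialization and the last round cost one call each. ∎

## C Lower bounds

In each construction, an adversary answers $n=dm$ queries consistently with a single problem, for which none of the queried points lies in $\mathsf D_\lambda$. Treating the output as a last query shows that $n-1$ calls do not suffice. The value of $\lambda$ is fixed in advance. Each answer agrees with the final function on a neighborhood of the query, which covers derivatives of all orders.

### C.1 Proof of Theorem 2(i)

**1. Bumps.** Fix a $C^\infty$ function $\Omega$ on $\mathbb R^2$ that equals $1$ on the disc of radius $1/2$ and vanishes outside the unit disc. For $v\in\mathbb R^2$ and $0<r\le1$, let
$$P_{v,r}(\xi)=-\langle v,\xi\rangle\,\Omega(\xi/r).$$
This function is linear on the disc of radius $r/2$, which we call its *plateau*. Its second and third derivatives are $O(\|v\|/r)$ and $O(\|v\|/r^2)$. Hence there is an absolute constant $\alpha\in(0,1/4]$ such that both have operator norm at most $1/16$ whenever $\|v\|\le\alpha r^2$.

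**2. The family.** Put
$$\sigma=\frac\alpha{2n},\qquad r_0=\sigma,\qquad r_i=\sigma r_{i-1}^2,\qquad\eta=\sigma^2r_m^2=\sigma^{2^{m+2}},$$
and let $h_j=\eta^{2(j-1)}$ and $\lambda=\eta^{2d}$. The parameters of the family are *centers* $t_{j,i}$, for $1\le j\le d$ and $1\le i\le m$, subject to
$$|t_{j,i}-t_{j,i-1}|\le\alpha r_{i-1}^2,\qquad t_{j,0}=0. \tag{6}$$
In particular $|t_{j,i}|\le\sigma$. Define the slopes
$$v_{j,i}=(t_{j,i+1}-t_{j,i},\,0)\ \ (i<m),\qquad v_{j,m}=(0,\,\eta\,t_{j+1,1})\ \ (j<d),\qquad v_{d,m}=0 .$$
They satisfy $\|v_{j,i}\|\le\alpha r_i^2$. With the convention $x_{d+1}=0$, set
$$\Psi_j(\xi)=\sum_{i=1}^mP_{v_{j,i},r_i}\big(\xi-(t_{j,i},0)\big),$$
$$F(x)=-t_{1,1}x_1+\sum_{j=1}^dh_j\Big(\tfrac12x_j^2+\Psi_j(x_j,\eta x_{j+1})\Big),\qquad f=F-\tfrac\lambda2\|\cdot\|^2 .$$

**3. Generalized self-concordance.** Since $\alpha r_i^2+r_{i+1}\le r_i/2$, each bump of $\Psi_j$ after the first is supported in the plateau of the preceding one. At any point, at most one bump therefore contributes to the second and third derivatives of $\Psi_j$. These derivatives have norm at most $1/16$.

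Let $Q(k)=\sum_jh_jk_j^2$. Since $\sum_jh_j(k_j^2+\eta^2k_{j+1}^2)\le2Q(k)$, we obtain
$$\tfrac78Q(k)\le\nabla^2F(x)[k,k]\le\tfrac98Q(k),\qquad|\nabla^3F(x)[u,k,k]|\le\tfrac18\|u\|\,Q(k). \tag{7}$$
Also $\lambda\|k\|^2\le\eta^2Q(k)$, so $\nabla^2f(x)[k,k]\ge Q(k)/2$. Thus $f$ is convex and 1-GSC.

**4. The minimizer.** Let $x_j^\star=t_{j,m}$ for each $j$. Since $|\eta x_{j+1}^\star|<r_m/2$, the point $(x_j^\star,\eta x_{j+1}^\star)$ lies in all the plateaus of $\Psi_j$. Therefore
$$\partial_jF(x^\star)=h_j\big(t_{j,m}-(t_{j,m}-t_{j,1})\big)-h_jt_{j,1}=0 .$$
The term $-h_jt_{j,1}$ comes from the last bump of $\Psi_{j-1}$ if $j>1$, and from the linear term if $j=1$. So $x^\star=x_\lambda^\star$, and $\|x^\star\|\le\sigma\sqrt d\le1/8$.

By (7), $\|\nabla f(0)\|\le\frac98\|x^\star\|\le1$. The problem is thus admissible as soon as $B\ge1$ and
$$\log\kappa\ge\log(1/\lambda)=d\,2^{m+3}\log(2dm/\alpha).$$

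**5. The adversary.** Order the $n$ centers, and their bumps, lexicographically in $(j,i)$. On receiving the $k$-th query, choose the $k$-th center $t_{j,i}$ subject to (6), at distance more than $r_i$ from the $j$-th coordinates of the first $k$ queries. This is possible because (6) allows an interval of length $4nr_i$, and the queries exclude a set of measure at most $2nr_i$.

The linear term and the first $k-1$ bumps are now determined. The adversary answers using these terms and the quadratic part. By the rule for choosing centers, the $k$-th bump and all later ones vanish near the $k$-th query. So every answer is consistent with the final function.

The last center is $x_d^\star$, so every query $x$ satisfies $|x_d-x_d^\star|>r_m$. By (7),
$$\|x-x^\star\|_x^2\ge\tfrac78h_dr_m^2>h_d\eta^2=\lambda .$$
By (3), $x\notin\mathsf D_\lambda$. ∎

### C.2 Proof of Theorem 2(ii)

**1. The family.** Let $\beta=1/(16d)$. For each level $r=0,\dots,m-1$, take a sign vector $b_r\in\{\pm1\}^d$ and a permutation $\pi_r$ of $\{1,\dots,d\}$. Define
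$$\phi_r(u)=\max\Big\{\|u\|_\infty-1,\ \max_{1\le i\le d}\big(-b_{r,\pi_r(i)}u_{\pi_r(i)}-i\beta\big)\Big\}.$$
Let $x^\star=\frac12\sum_{r<m}16^{-r}b_r$. Starting from $g_m(u)=-\langle x^\star,u\rangle/d$, define by downward induction
$$\chi_r(u)=-\tfrac14+\tfrac1{256}\,g_{r+1}(16u-8b_r),\qquad g_r=\max(\phi_r,\chi_r).$$
All these functions are convex and 1-Lipschitz for $\|\cdot\|_\infty$. The same induction gives $g_r(0)\le0$ and
$$\chi_r(u)\le-\tfrac7{32}+\tfrac1{16}\|u\|_\infty. \tag{8}$$
To a point $x$ we associate its level coordinates $u^{(0)}=x$ and $u^{(r+1)}=16u^{(r)}-8b_r$.

Let $\tau=16^{-m}\beta$. Let $\bar g$ be the convolution of $g_0$ with the product of $d$ copies of a fixed $C^\infty$ density, scaled to be supported in $[-\tau,\tau]$. Set
$$\lambda=\frac{16^{-m}}{d+1},\qquad f=\bar g+\frac\lambda{2d}\|\cdot\|^2 .$$
Moving $x$ by at most $2\tau$ in $\|\cdot\|_\infty$ moves $u^{(r)}$ by at most $\beta/8$, for each $r<m$. This gives the following *locality property*: if a term in the maximum defining $g_r(u^{(r)})$ lies at least $\beta$ below another term, deleting it does not change $\bar g$ near $x$.

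**2. The minimizer.** At $x^\star$ we have $u^{(m)}=0$ and $\|u^{(r)}-b_r/2\|_\infty\le1/16$ for $r<m$. Since $g_r\ge-1$ for $r<m$ and $g_m(0)=0$, it follows that
$$\phi_r(u^{(r)})\le-\tfrac7{16},\qquad\chi_r(u^{(r)})\ge-\tfrac14-\tfrac1{256}. \tag{9}$$
By locality, $\bar g$ is affine near $x^\star$, with gradient $-16^{-m}x^\star/d=-\lambda(1+1/d)x^\star$. Hence $x^\star=x_\lambda^\star$. Moreover $\nabla^2f(x^\star)=\lambda I/d$, so $\mathsf{df}_\lambda=d/(d+1)<1$.

**3. The constants.** Placing one derivative on $g_0$ and two on the density shows that each third partial derivative of $\bar g$ is at most $C_0\tau^{-2}$ in absolute value, for an absolute constant $C_0\ge1$. Since $\nabla^2f\succeq\lambda I/d$, the function $f$ is $R$-GSC with
$$R=C_0\,d^{5/2}\,\tau^{-2}/\lambda .$$
As $\|\nabla f(0)\|\le1$, both $R\|x^\star\|$ and $R\|\nabla f(0)\|/\lambda$ are at most $R/\lambda\le1024\,C_0\,d^7\,2^{16m}$. After rescaling to $R=1$, the problem is admissible under the hypothesis of (ii).

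**4. The adversary.** Divide the queries into $m$ consecutive groups of $d$, one for each level. At the $i$-th query of group $r$, the lower levels are already fixed, so $u=u^{(r)}$ is known. Let $\pi_r(i)$ be an index that maximizes $|u_j|$ among the indices not yet used at this level. Choose its sign so that the $i$-th affine term of $\phi_r(u)$ equals $|u_{\pi_r(i)}|-i\beta$.

Let $V$ be the maximum of this term and $\|u\|_\infty-1$. Then $V\ge-1/16$. Whatever the later choices, every later affine term of $\phi_r$ is at most $V-\beta$. By (8),
$$\chi_r(u)\le\frac V{16}-\frac5{32}\le V-\frac3{32}\le V-\beta .$$
By locality, $f$ is determined near the query by the choices made so far, and the adversary answers accordingly.

Finally, $\phi_r(u^{(r)})\ge-1/16$ at this query, whereas (9) holds at $x^\star$. The query is therefore at distance at least $\frac38\cdot16^{-r}>1/(6R)$ from $x^\star$. By (3), after rescaling, it is not in $\mathsf D_\lambda$. ∎
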